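# EARLY-STOPPED BOOSTING WITH NONCONVEX LOSSES: CONSISTENCY OVER RICH BASE CLASSES AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

Zhang and Yu proved that greedy boosting with restricted step-sizes and early stopping is consistent for five convex losses. This paper determines how far convexity can be relaxed, among smooth margin losses that are convex at large positive margins.

Suppose that the base class has vanishing Rademacher complexity and that its span is rich enough to approximate bounded functions. Their theorem then holds, with the same algorithm and stopping rules, under two conditions: the conditional risks have no stationary points other than global minima, and the loss has a positive growth index at negative margins. Growth like an arbitrarily small power is allowed. Under mild regularity assumptions, both conditions are necessary for the theorem as formulated, with summable optimization errors. Without richness, convexity is necessary.

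The threshold is lower for the classification error under test-set stopping. For rich spans and losses satisfying the first condition, every unbounded loss is Bayes consistent. Every bounded one with a regular tail fails on some noiseless problem throughout the first $e^{\sqrt m}$ iterations, where $m$ is the sample size, even with exact greedy steps.

**1. Introduction.** Boosting fits an additive classifier one basis function at a time, and the number of steps serves as its regularization parameter. The consistency theorem of Zhang and Yu [20, Theorem 3.1] covers the logistic, exponential, least squares, modified least squares and $p$-norm losses. It asks that the step-size caps be square summable but not summable, that the optimization errors be summable, and that the algorithm be stopped before the 1-norm of the fit grows too large.

Later work has mainly widened the class of algorithms. Bickel, Ritov and Zakai [5] study generalized boosting procedures. Bartlett and Traskin [3] remove the step-size restriction for AdaBoost. Telgarsky [19] does so for the logistic and similar losses, returning the iterate with the smallest training error. Biau and Cadre [4] analyze gradient boosting with a strongly convex objective. All of these results concern convex losses.

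Nonconvex losses are used to limit the influence of badly misclassified observations. Examples are the sigmoid loss [14] and the Savage loss [13], and the sensitivity of convex boosting to label noise [12] gives a theoretical reason to consider them. Calibration theory [2] covers such losses, but it presupposes that their risk can be minimized. The descent analysis in [14] gives only stationarity when convexity is absent. The closest earlier work is by Li and Bradic [11]. They use invexity, the property that stationary points are global minima, to study the convergence and consistency of a different procedure, Arch boosting, with bounded losses. Our results neither use nor address their theorems. We know of no earlier characterization of the nonconvex losses for which the procedure of [20] is consistent.

We give such a characterization. It is illustrated by the family

$$
(1)\qquad \phi_q(t)=\frac{\{2+\ln(1+e^{-t})\}^q-2^q}{q},\qquad -1\le q\le 1,
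$$

with $\phi_0$ defined by continuity. The case $q=1$ is the logistic loss, and all other members are nonconvex. For base classes with a rich span and vanishing Rademacher complexity there are three regimes.

- For $q>0$, the conclusion of [20, Theorem 3.1] holds for every stopping rule permitted there.
- For $q=0$, that conclusion can fail, but stopping on a test set is Bayes consistent.
- For $q<0$, stopping on a test set can fail as well.

The positive results start from the fact that the gradient, multiplied by the total step-size, must become small at some iterations. This device goes back to Jones [9], and sequences with the corresponding property are known in critical point theory as Cerami sequences [6]. We show that they approach the optimum by a version of Minty's monotonicity argument [17], applied to the conditional risk. Transferring the shape of a nonconvex population risk to the sample through uniform convergence of gradients is familiar from [7, 15]. The main negative result constructs a run in which a fixed amount of excess loss is passed forever to points of smaller and smaller probability.

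Section 2 describes the algorithm, and Section 3 states the results. Section 4 contains the numerical and uniform convergence analysis. The consistency proofs are in Section 5 and the counterexamples in Section 6. Examples of losses and the two longer proofs are deferred to the Appendix.

**2. Abstract boosting procedure.** Let $(X_i,Y_i)$, $i=1,\dots,m$, be independent observations from a distribution $D$, with $Y_i\in\{-1,1\}$. Let $S$ be a class of functions that is closed under negation and satisfies $|g|\le1$ for all $g\in S$. For $f\in\operatorname{span}(S)$, let $\|f\|_1$ be the infimum of $\sum_j|w_j|$ over finite representations $f=\sum_jw_jg_j$ with $g_j\in S$. Suprema and selections are assumed measurable. Given a loss $\phi$, write

$$
Q(f)=E\phi(Yf(X)),\qquad \hat Q(f)=\frac1m\sum_{i=1}^m\phi(Y_if(X_i)).
$$

The following is Algorithm 2.1 of [20].

ALGORITHM 2.1 (Greedy boosting). Fix, independently of the sample, a starting point $f_0\in\operatorname{span}(S)$, tolerances $\varepsilon_k\ge0$, and closed symmetric sets $\Lambda_k\subset\mathbb R$ containing $0$. Put $\hat f_0=f_0$. For $k=0,1,\dots$, choose $\hat\alpha_k\in\Lambda_k$ and $\hat g_k\in S$ so that $\hat f_{k+1}=\hat f_k+\hat\alpha_k\hat g_k$ satisfies

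$$
(2)\qquad \hat Q(\hat f_{k+1})\le\inf_{\alpha\in\Lambda_k,\ g\in S}\hat Q(\hat f_k+\alpha g)+\varepsilon_k .
$$

Throughout, $h_k=\sup\Lambda_k>0$, and we impose the conditions of [20]:

$$
(3)\qquad \sum_kh_k=\infty,\qquad\sum_kh_k^2<\infty,\qquad\sum_k\varepsilon_k<\infty .
$$

Put $H=\sup_kh_k$ and $s_k=\|f_0\|_1+\sum_{j<k}h_j$, so that $\|\hat f_k\|_1\le s_k$.

REMARK 2.1. For two of their losses, Zhang and Yu measure the tolerance after taking a logarithm or a power $2/p$ of $\hat Q$. The empirical risk stays bounded along a run, and the inverse transformations are Lipschitz on the resulting range. Summable tolerances on their scale therefore give summable tolerances in (2).

**3. Assumptions and main statistical results.** We first list the conditions on the loss and then those on the base class.

3.1. *Assumptions for the numerical convergence analysis.* The next assumption is in force throughout the paper.

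ASSUMPTION 3.1. The loss $\phi:\mathbb R\to[0,\infty)$ has a locally Lipschitz derivative, and:

(i) $\phi'(0)<0$, and $\phi(-t)>\phi(t)$ for $t>0$.

(ii) $|\phi'|+|\phi''|\le M(1+\phi)$ almost everywhere, for some constant $M$.

(iii) $\phi$ is convex on $[T_0,\infty)$, for some $T_0\ge0$.

The five losses of [20] satisfy this assumption. Write $\ell(t)=\phi(-t)$ and $\eta(x)=P(Y=1\mid X=x)$, and define the conditional risk by

$$
C_\eta(t)=\eta\phi(t)+(1-\eta)\phi(-t),\qquad C_\eta^*=\inf_tC_\eta(t).
$$

DEFINITION 3.1. The loss is *unimodal* if, for each $\eta\in[0,1]$, every zero of $C_\eta'$ is a global minimizer of $C_\eta$. Its *growth index* is

$$
\kappa=\liminf_{t\to\infty}\frac{t\ell'(t)}{\ell(t)} .
$$

Convex losses are unimodal and have $\kappa\ge1$. Unimodality is closely related to properness of composite losses [18], and Section A.1 gives a simple test for it.

For a unimodal loss the minimizers of $C_\eta$ form an interval, because a maximum between two of them would be stationary. The derivative $C_\eta'$ is negative to the left of this interval and positive to its right. If the interval is empty, $C_\eta'$ has constant sign. Since $C_\eta'(0)=(2\eta-1)\phi'(0)$, it follows that

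$$
(4)\qquad C_\eta'(t)<0\quad\text{for }\eta>1/2,\ t\le0,
$$

and symmetrically for $\eta<1/2$. In particular, $\ell'>0$ on $[0,\infty)$.

The following regularity conditions are used only for negative results.

ASSUMPTION 3.2. (i) The functions $t\ell'(t)$ and $t\ell'(t)/\ell(t)$ are monotone for large $t$.

(ii) $\phi$ is twice continuously differentiable and $\phi''(0)\ne0$.

3.2. *Assumptions for the statistical convergence analysis.* Let $\gamma_\phi(\beta)$ be the Lipschitz constant of $\phi$ on $[-\beta,\beta]$. With independent random signs $\sigma_i$, let

$$
R_m(S)=E\sup_{g\in S}\frac1m\sum_{i=1}^m\sigma_ig(X_i).
$$

Put $Q^*=EC^*_{\eta(X)}$. Let $L(f)$ be the error probability of the rule that predicts $1$ when $f\ge0$, and let $L^*$ be the Bayes error.

DEFINITION 3.2. The span of $S$ is *rich* if every bounded measurable function of $X$ is the limit in probability of a uniformly bounded sequence in $\operatorname{span}(S)$.

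This is implied by the assumption in [20, Corollary 5.1] that the span approximates continuous functions uniformly. Richness gives $\inf_{\operatorname{span}(S)}Q=Q^*$. Indeed, $\min_{|t|\le N}C_\eta(t)$ decreases to $C_\eta^*$ as $N\to\infty$, and $Q$ is continuous under bounded convergence in probability.

3.3. *Main statistical results.* The stopping conditions in the first theorem are those of [20, Theorem 3.1].

THEOREM 3.1. *Let Assumption 3.1 and (3) hold, and suppose that either*

(a) *$\phi$ is convex, or*

(b) *$\phi$ is unimodal, $\kappa>0$, the span of $S$ is rich and $R_m(S)\to0$.*

*Let $k_m\to\infty$ and $\beta_m$ be nonrandom, with $\gamma_\phi(\beta_m)\beta_mR_m(S)\to0$. If Algorithm 2.1 is stopped at a possibly random index $\hat k\ge k_m$ with $\|\hat f_{\hat k}\|_1\le\beta_m$, then*

$$
(5)\qquad EQ(\hat f_{\hat k})\longrightarrow\inf_{f\in\operatorname{span}(S)}Q(f).
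$$

*In case* (b), *also $EL(\hat f_{\hat k})\to L^*$.*

Case (a) is essentially the theorem of Zhang and Yu, and case (b) is the extension. To state the converse, fix sets $\Lambda_k$ whose caps satisfy (3). Say that *consistency fails* for $(D,S)$ if (5) is false for some starting point, some summable tolerances, some run of Algorithm 2.1 and some stopping rule that meets the conditions of Theorem 3.1.

THEOREM 3.2. *Let Assumption 3.1 hold.*

(a) *If $\phi$ is not convex, then consistency fails for some $(D,S)$ with $R_m(S)\to0$.*

(b) *Let Assumption 3.2 hold as well. If $\phi$ is not unimodal, or if $\kappa=0$, then consistency fails for some $(D,S)$ with a rich span and $R_m(S)\to0$.*

Consider losses satisfying Assumptions 3.1 and 3.2, and base classes with $R_m(S)\to0$. By the two theorems, the Zhang–Yu conclusion holds for all such classes if and only if $\phi$ is convex. It holds for all such classes with a rich span if and only if $\phi$ is unimodal and $\kappa>0$.

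The last result concerns the classification error when the stopping time is chosen on a test set.

THEOREM 3.3. *Let Assumption 3.1 and (3) hold, and let $\phi$ be unimodal.*

(a) *Suppose that $\phi$ is unbounded, the span of $S$ is rich and $R_m(S)\to0$. Let $n_m\to\infty$ with $\ln n_m=o(m)$. Choose $\hat k\le n_m$ to minimize the number of errors on an independent test sample of size $m$. Then $EL(\hat f_{\hat k})\to L^*$.*

(b) *Suppose that $\phi$ is bounded and satisfies Assumption* 3.2(i). *Take $f_0=0$ and $\varepsilon_k=0$. There are $\theta>0$, a distribution with $L^*=0$, and a class with a rich span and $R_m(S)=O(m^{-1/2})$, such that*

$$
P\Big(\min_{k\le e^{\sqrt m}}L(\hat f_k)\ge\theta\Big)\longrightarrow1 .
$$

Part (a) places no lower bound on the speed at which the loss tends to infinity.

**4. Preparatory results.** The empirical risk need not inherit unimodality. We therefore locate an almost stationary iterate within a bounded number of steps, and then examine it under the population distribution.

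4.1. *Numerical convergence analysis.* For bounded $f$ and $u$, define

$$
Q'(f;u)=E[Y\phi'(Yf(X))u(X)],\qquad J(f)=\sup_{g\in S}|Q'(f;g)|,
$$

and let $\hat J$ be the empirical version. Then $|Q'(f;u)|\le J(f)\|u\|_1$ for $u\in\operatorname{span}(S)$.

Assumption 3.1(ii) gives $1+\phi(t+a)\le e^{MH}(1+\phi(t))$ for $|a|\le H$. Put $M_1=Me^{MH}$. For $|\alpha|\le H$ and any function $g$ with $|g|\le1$, Taylor's formula yields

$$
(6)\qquad
\begin{aligned}
|Q(f+\alpha g)-Q(f)-\alpha Q'(f;g)|&\le M_1\alpha^2(1+Q(f)),\\
|J(f+\alpha g)-J(f)|&\le M_1|\alpha|(1+Q(f)).
\end{aligned}
$$

The same bounds hold for the empirical quantities.

LEMMA 4.1. *Let $Q_0=\max_{|t|\le\|f_0\|_1}\phi(t)+\sum_j\varepsilon_j$. Every run satisfies $\hat Q(\hat f_k)\le Q_0$ and*

$$
(7)\qquad \hat Q(\hat f_{k'})\le\hat Q(\hat f_k)+\sum_{j\ge k}\varepsilon_j\qquad(k'\ge k).
$$

*For each $\delta>0$ and each integer $l$, there is an integer $l'$, independent of $m$ and of the sample, such that $(1+s_k)\hat J(\hat f_k)\le\delta$ for some $k\in[l,l']$.*

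PROOF. The first two claims follow by taking $\alpha=0$ in (2). Taking $\alpha=\pm h_k$ and using (6) gives

$$
h_k\hat J(\hat f_k)\le\hat Q(\hat f_k)-\hat Q(\hat f_{k+1})+M_1(1+Q_0)h_k^2+\varepsilon_k .
$$

Hence $\sum_kh_k\hat J(\hat f_k)\le Q_1:=Q_0+M_1(1+Q_0)\sum_kh_k^2$. On the other hand,

$$
\sum_{k=l}^{l'}\frac{h_k}{1+s_k}\ge\ln\frac{1+s_{l'+1}}{1+s_l}.
$$

Choose $l'$ so that the right-hand side exceeds $Q_1/\delta$. □

The next lemma takes the place of convexity. It is proved in Section A.2.

LEMMA 4.2. *Let $\phi$ be unimodal and let the span of $S$ be rich. Suppose that $f_n\in\operatorname{span}(S)$ satisfy*

$$
\sup_nQ(f_n)<\infty,\qquad(1+\|f_n\|_1)J(f_n)\to0 .
$$

(a) *If $\phi$ is unbounded, then $L(f_n)\to L^*$.*

(b) *If $\kappa>0$, then $Q(f_n)\to Q^*$.*

4.2. *Uniform convergence.* Let $\Delta_m(\beta)=\sup_{\|f\|_1\le\beta}|Q(f)-\hat Q(f)|$. Symmetrization and the contraction inequality [16, Theorem 7] bound the expectation of each one-sided supremum by $2\gamma_\phi(\beta)\beta R_m(S)$. This is the argument of [20, Lemma 4.3], which uses only the Lipschitz property of the loss. Both one-sided suprema are nonnegative, as $f=0$ shows. Therefore

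$$
(8)\qquad E\Delta_m(\beta)\le4\gamma_\phi(\beta)\beta R_m(S).
$$

LEMMA 4.3. *Suppose that $R_m(S)\to0$. For each $\delta>0$ and each $l$ there is an $l'$ such that, with probability tending to one, some $k\in[l,l']$ satisfies*

$$
(1+\|\hat f_k\|_1)J(\hat f_k)\le\delta,\qquad|Q(\hat f_k)-\hat Q(\hat f_k)|\le\delta .
$$

PROOF. Apply Lemma 4.1 with $\delta/2$, and put $\beta=s_{l'}$. For $0<\alpha\le H$, the first bound in (6) gives

$$
\sup_{\|f\|_1\le\beta}|J(f)-\hat J(f)|\le\frac{2\Delta_m(\beta+H)}{\alpha}+2M_1\alpha\Big(1+\max_{|t|\le\beta}\phi(t)\Big).
$$

By (8), $\Delta_m(\beta+H)\to0$ in probability. Since $\alpha$ can be arbitrarily small, the left-hand side also tends to zero in probability. The index provided by Lemma 4.1 then has both properties. □

**5. Consistency with early stopping.** We now combine the preparatory results.

5.1. *Consistency for every permitted stopping rule.*

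PROOF OF THEOREM 3.1. By (8), $E|Q(\hat f_{\hat k})-\hat Q(\hat f_{\hat k})|\to0$. It thus suffices to prove that $\limsup E\hat Q(\hat f_{\hat k})\le\inf_{\operatorname{span}(S)}Q$. Fix $\epsilon\in(0,1)$, and choose $l$ with $\sum_{j\ge l}\varepsilon_j\le\epsilon$.

In case (a), fix $\bar f\in\operatorname{span}(S)$. Convexity gives

$$
\hat Q(\hat f_k)-\hat Q(\bar f)\le(s_k+\|\bar f\|_1)\hat J(\hat f_k).
$$

By Lemma 4.1, this is at most $\epsilon$ for some $k$ in a fixed interval $[l,l']$. Once $k_m\ge l'$, (7) gives $E\hat Q(\hat f_{\hat k})\le Q(\bar f)+2\epsilon$, which proves the claim.

In case (b), Lemma 4.2(b) provides $\delta\in(0,\epsilon]$ such that, for $f\in\operatorname{span}(S)$,

$$
Q(f)\le Q_0+1\ \text{ and }\ (1+\|f\|_1)J(f)\le\delta\quad\Longrightarrow\quad Q(f)\le Q^*+\epsilon .
$$

By Lemma 4.3, with probability tending to one, some $k\in[l,l']$ has $\hat Q(\hat f_k)\le Q^*+2\epsilon$. On that event, (7) gives $\hat Q(\hat f_{\hat k})\le Q^*+3\epsilon$ once $k_m\ge l'$. Off the event, $\hat Q(\hat f_{\hat k})\le Q_0$. This proves (5).

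For the classification error, suppose that $|\eta-1/2|\ge\epsilon$ and $(2\eta-1)t\le0$. By (4) and a Taylor expansion at zero,

$$
C_\eta(t)\ge C_\eta(0)\ge C_\eta^*+c_\epsilon
$$

for a constant $c_\epsilon>0$. We also have the standard inequality

$$
(9)\qquad L(f)-L^*\le2\epsilon+P\big(|\eta(X)-\tfrac12|\ge\epsilon,\ (2\eta(X)-1)f(X)\le0\big).
$$

Together they give $L(f)-L^*\le2\epsilon+(Q(f)-Q^*)/c_\epsilon$, and the last assertion follows. □

5.2. *Consistency with a test set.*

PROOF OF THEOREM 3.3(a). Fix $\epsilon>0$. By Lemma 4.2(a), there is a $\delta\in(0,1]$ such that $Q(f)\le Q_0+1$ and $(1+\|f\|_1)J(f)\le\delta$ imply $L(f)\le L^*+\epsilon$. Lemma 4.3 then shows that $\min_{k\le n_m}L(\hat f_k)\to L^*$ in probability, and hence in mean. Conditioning on the training sample and applying Hoeffding's maximal inequality, we obtain

$$
EL(\hat f_{\hat k})\le E\min_{k\le n_m}L(\hat f_k)+\sqrt{\frac{2\ln(2n_m+2)}{m}} .
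$$

The last term tends to zero. □

**6. Counterexamples.** All the examples have a countable input space. If $\mu_x=P(X=x)$, then for any base class

$$
R_m(S)\le\sum_x\min\big(\mu_x,\sqrt{\mu_x/m}\big)\to0 .
$$

The span is rich whenever $S$ contains a positive multiple of every point indicator $\mathbf 1_x$.

6.1. *Bounded losses.* A bounded loss charges a finite total price for pushing one point arbitrarily far in the wrong direction. In the following example, gains at the other points pay that price.

PROOF OF THEOREM 3.3(b). The right tail of $\phi$ is convex and bounded, hence nonincreasing. By unimodality, $\phi$ is nonincreasing on $\mathbb R$. Since $\ell$ is bounded, the positive and eventually monotone function $t\ell'(t)$ is eventually nonincreasing. Both $\ell'(t)$ and $|\phi'(t)|$ are therefore eventually nonincreasing and integrable. It follows that

$$
\psi(t)=\sup_{|u|\ge t}|\phi'(u)|
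$$

is finite, positive, nonincreasing and integrable on $[0,\infty)$.

Choose $a\in(0,1]$ and $c_0>0$ such that $\phi'\le-c_0$ on $[-H,a]$. Define

$$
\Psi(u)=\sum_{i\ge0}4^{-i}\psi\big(a2^{-i}(u-2H)_+\big),\qquad\pi_i=2^i\Psi(2^{i-1}-1)+(i+1)^{-3/2}.
$$

The function $\Psi$ is positive, nonincreasing, constant on $(-\infty,0]$ and integrable on $[0,\infty)$. Hence $\Pi=\sum_{i\ge0}\pi_i$ is finite. Also $\Psi(u)\ge\psi((u-2H)_+)\ge|\phi'(-u)|$ for all $u$.

Let $\theta=\min\{1/2,\ ac_0/(20\Pi)\}$. The input space is $\{*,0,1,2,\dots\}$. The point $*$ has probability $\theta$ and label $-1$. The point $i$ has probability $(1-\theta)\pi_i/\Pi$ and label $1$. Put $g(*)=1$ and $g(i)=a2^{-i}$, and let

$$
S=\{\pm g,\ \pm\mathbf 1_*\}\cup\{\pm\theta4^{-i}\mathbf 1_i:i\ge0\}.
$$

The span is rich. The supremum norms of the basis functions are summable, so $R_m(S)=O(m^{-1/2})$.

Let $I=\lceil2\sqrt m\rceil$. Each point $i\le I$ has expected count at least a constant times $m^{1/4}$. By Chernoff's bound, with probability tending to one, every such point has empirical frequency at least $\pi_i/(4\Pi)$, and $*$ has frequency at most $2\theta$. We work on this event.

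For $u\in[-H,2^I]$, let $i$ be the least nonnegative integer with $u\le2^i$. Keeping only the contributions of $i$ and $*$, since all others are nonpositive, we find

$$
(10)\qquad\frac{d}{du}\hat Q(ug)\le-\frac{\pi_i}{4\Pi}\,a2^{-i}c_0+2\theta\Psi(u)\le-3\theta\Psi(u).
$$

Suppose that $\hat f_k=tg$ with $0\le t\le2^I-H$. By (10), the best step along $\pm g$ adds $h_kg$, and it gains at least $3\theta h_k\Psi(t+H)$. A step along $\mathbf 1_*$ gains at most

$$
2\theta h_k\psi((t-H)_+)\le2\theta h_k\Psi(t+H).
$$

A step along $\theta4^{-i}\mathbf 1_i$ can gain only by increasing the margin at $i$, and then it gains at most

$$
\theta4^{-i}h_k\psi(a2^{-i}t)\le\theta h_k\Psi(t+H).
$$

Thus $\hat f_{k+1}=(t+h_k)g$. For large $m$ we have $H(e^{\sqrt m}+1)\le2^I$, so induction gives $\hat f_k=s_kg$ for all $k\le e^{\sqrt m}$. Each of these iterates misclassifies $*$. □

6.2. *Necessity of the conditions in Theorem 3.1.* The remaining examples rest on a reduction to the population.

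LEMMA 6.1. *On a countable input space, let $f_0\in\operatorname{span}(S)$ and $f_{k+1}=f_k+\alpha_kg_k$, with $\alpha_k\in\{0,h_k\}$ and $g_k\in S$. Suppose that*

$$
\sup_kQ(f_k)<\infty,\qquad\sum_kh_kJ(f_k)<\infty,\qquad\liminf_kQ(f_k)>\inf_{\operatorname{span}(S)}Q .
$$

*Then consistency fails for $(D,S)$.*

PROOF. By (6), every value $Q(f_k+\alpha g)$ with $\alpha\in\Lambda_k$ and $g\in S$ lies within

$$
b_k=h_kJ(f_k)+M_1h_k^2(1+Q(f_k))
$$

of $Q(f_k)$. The tolerances $\varepsilon_k=2b_k+2^{-k}$ are summable. Let the algorithm follow $(f_k)$ for as long as (2) permits, and let it take any permitted steps afterwards.

For each fixed $l$, (8) shows that the first $l$ prescribed steps are permitted with probability tending to one. Choose $k_m\to\infty$ so slowly that $P(\hat f_{k_m}=f_{k_m})\to1$ and that $\beta_m=s_{k_m}$ satisfies $\gamma_\phi(\beta_m)\beta_mR_m(S)\to0$. Then (5) is false for $\hat k=k_m$. □

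LEMMA 6.2. *Let $\phi$ be unimodal and unbounded, with $\kappa=0$, and let Assumption 3.2 hold. Then the hypotheses of Lemma 6.1 are met for some $(D,S)$ with a rich span.*

The construction is given in Section A.3.

PROOF OF THEOREM 3.2. (a) Spurious stationary points of nonconvex risks over linear classes are a familiar phenomenon; see [1]. Here two points suffice. Since $\phi$ is not convex, there are $a,b$ with

$$
\phi(b)<\phi(a)+\phi'(a)(b-a).
$$

Take two points with label $1$ and probabilities $p$ and $1-p$. Let $g$ take the values $1$ and $\theta$ on them, and let $S=\{\pm g\}$. Then $Q(tg)=p\phi(t)+(1-p)\phi(\theta t)$.

If $\phi'(a)=0$, take $\theta=0$ and $p=1/2$. Otherwise, take $\theta$ small and of the same sign as $\phi'(a)$, and define $p$ by

$$
\frac p{1-p}=-\frac{\theta\phi'(\theta a)}{\phi'(a)}>0 .
$$

In the second case, as $\theta\to0$,

$$
\frac{Q(bg)-Q(ag)}p=\phi(b)-\phi(a)-\phi'(a)\,\frac{\phi(\theta b)-\phi(\theta a)}{\theta\phi'(\theta a)}\longrightarrow\phi(b)-\phi(a)-\phi'(a)(b-a).
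$$

In both cases we obtain $J(ag)=0$ and $Q(bg)<Q(ag)$. Apply Lemma 6.1 to the constant sequence $f_k=ag$.

(b) If $\phi$ is not unimodal, let $t$ be a stationary point of some $C_\eta$ that is not a minimizer. Apply Lemma 6.1 on a one-point space with this $\eta$, taking $S=\{\pm1\}$ and $f_k=t$.

If $\phi$ is unimodal and unbounded with $\kappa=0$, apply Lemmas 6.1 and 6.2.

If $\phi$ is unimodal and bounded, use the example of Section 6.1 and stop at a sufficiently slow sequence $k_m\to\infty$. With probability tending to one, the risk is at least $\theta\phi(0)+(1-\theta)\inf\phi$, which exceeds $Q^*=\inf\phi$. □

**7. Conclusion.** For base classes with a rich span, the consistency theorem of Zhang and Yu rests on two properties of a smooth loss: unimodal conditional risks and a positive growth index. Within Assumptions 3.1 and 3.2, neither can be dropped. If the goal is the Bayes error and a test set selects the iterate, a unimodal loss need only be unbounded, while bounded losses can fail.

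We have not obtained rates of convergence. The counterexamples use specially constructed base classes, so they do not settle the behavior of bounded losses with decision trees. The example for unbounded losses with $\kappa=0$ concerns the risk $Q$ and uses the summable tolerances allowed in [20]. Whether it has a counterpart with exact minimization, or for the classification error of the last iterate, remains open.

## APPENDIX

**A.1. Loss function examples.** If $\phi'<0$ everywhere, put $r(t)=\phi'(-t)/\phi'(t)$. Then

$$
C_\eta'(t)=|\phi'(t)|\{(1-\eta)r(t)-\eta\},
$$

so $\phi$ is unimodal whenever $r$ is nondecreasing. Assumption 3.2(i) holds for the examples below because logarithmico-exponential functions are eventually monotone [8].

A.1.1. *The family* (1). Let $\rho(t)=\ln(1+e^{-t})$. Then

$$
\phi_q'=(2+\rho)^{q-1}\rho',\qquad\phi_q''=(2+\rho)^{q-2}\{(2+\rho)\rho''-(1-q)\rho'^2\}.
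$$

Both derivatives are bounded. On $[0,\infty)$ we have $\rho''\ge\rho'^2$, and hence $\phi_q''>0$. So Assumptions 3.1 and 3.2 hold. Since $|\rho'(t)|+|\rho'(-t)|=1$,

$$
(\ln r)'(t)=1-(1-q)\Big\{\frac{|\rho'(t)|}{2+\rho(t)}+\frac{|\rho'(-t)|}{2+\rho(-t)}\Big\}>1-\frac{1-q}2\ge0 .
$$

Thus $\phi_q$ is unimodal. Its growth index is $\max(q,0)$, and it is bounded exactly when $q<0$.

A.1.2. *Sigmoid and Savage losses.* For $1-\tanh t$ we have $r=1$, and for $(1+e^{2t})^{-2}$ we have $r(t)=e^{2t}$. Both losses are bounded, unimodal and satisfy Assumption 3.1, so Theorem 3.3(b) applies to them.

**A.2. Proof of Lemma 4.2.** We suppress the argument $X$ and write $p_n=C_\eta'(f_n)$. The hypotheses give

$$
(11)\qquad E[p_nf_n]\to0,\qquad E[p_nu]\to0\quad\text{for every }u\in\operatorname{span}(S).
$$

*Step 1: the second limit holds for every bounded $u$.* By (4), $t\phi'(t)\ge0$ for $t\le0$. For $t\ge T_0$, convexity gives

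$$
t\phi'(t)\ge\phi(t)-\phi(T_0)+T_0\phi'(T_0).
$$

Hence $t\phi'(t)$ is bounded below on $\mathbb R$, and so is $tC_\eta'(t)$, uniformly in $\eta$. Together with (11), this shows that $A=\sup_nE|p_nf_n|$ is finite.

Let $K_T$ bound $|\phi'|$ and $|\phi''|$ on $[-T-1,T+1]$. For any bounded $v$,

$$
E|p_nv|\le K_TE|v|+\frac{A\sup|v|}{T}.
$$

Apply this to $v=u-\bar u$, where $\bar u$ runs through a uniformly bounded approximating sequence in the span, and then let $T\to\infty$. We obtain $E[p_nu]\to0$.

*Step 2: strong convergence where $f_n$ is bounded.* For $\eta\ge1/2$, put

$$
t_\eta=\inf\{t\ge0:C_\eta'(t)\ge0\}\in[0,\infty].
$$

For $\eta<1/2$, put $t_\eta=-t_{1-\eta}$. This is a measurable function of $\eta$. By unimodality, $C_\eta'\le0$ to the left of $t_\eta$ and $C_\eta'\ge0$ to its right. If $t_\eta$ is finite, then $C_\eta'(t_\eta)=0$.

Fix $T$ and take $N\ge\max(T_0,T+1)$. Let $u_N$ be $t_\eta$ truncated to $[-N,N]$, and define

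$$
W(t)=C_\eta'(t)(t-u_N),\qquad\delta_N=\phi(N)-\inf_{t\ge N}\phi(t).
$$

The right tail of $\phi$ is convex and nonnegative, so $\delta_N\to0$. We claim that

$$
(12)\qquad W(t)\ge-\delta_N\ \text{ for all }t,\qquad W(t)\ge C_\eta'(t)^2/K_T\ \text{ for }|t|\le T.
$$

By symmetry, assume $\eta\ge1/2$. The function $W$ can be negative only when $u_N=N<t<t_\eta$. In that case $\phi'(-t)<0$, and convexity gives

$$
W(t)\ge\eta\phi'(t)(t-N)\ge\eta\{\phi(t)-\phi(N)\}\ge-\delta_N .
$$

For $|t|\le T$ we have $W(t)=|C_\eta'(t)|\,|t-u_N|$. If $|t-u_N|\ge1$, the second claim follows from $|C_\eta'(t)|\le K_T$. Otherwise $u_N=t_\eta\in[0,T+1]$, and it follows from $|C_\eta'(t)|\le K_T|t-t_\eta|$.

By (11) and Step 1, $EW(f_n)\to0$. Using (12) and letting $N\to\infty$, we conclude that

$$
(13)\qquad E\big[p_n^2\,\mathbf 1\{|f_n|\le T\}\big]\to0\qquad\text{for every }T.
$$

*Step 3: proof of* (a). By (4), $|C_\eta'(t)|$ is bounded away from zero on the compact set where $|\eta-1/2|\ge\epsilon$, $|t|\le T$ and $(2\eta-1)t\le0$. By (13), the probability that $(\eta,f_n)$ lies in this set tends to zero. If instead $(2\eta-1)t\le0$ and $|t|>T$, then $C_\eta(t)\ge\ell(T)/2$. Markov's inequality and (9) give

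$$
\limsup_nL(f_n)-L^*\le2\epsilon+\frac{2\sup_nQ(f_n)}{\ell(T)} .
$$

Since $\phi$ is unbounded, Assumption 3.1(i) and (4) imply $\ell(T)\to\infty$. This proves (a).

*Step 4: proof of* (b). The function $C_\eta^*$ is concave and upper semicontinuous on $[0,1]$, hence continuous. The set where $|t|\le T$ and $C_\eta(t)\ge C_\eta^*+\epsilon$ is therefore compact, and by unimodality $C_\eta'(t)$ does not vanish on it. From (13) and bounded convergence,

$$
(14)\qquad E\big[(C_\eta(f_n)-C_\eta^*)\,\mathbf 1\{|f_n|\le T\}\big]\to0 .
$$

There are a constant $A'$ and numbers $\epsilon_T\to0$ such that, for large $T$,

$$
(15)\qquad\phi(t)-\inf\phi\le A't\phi'(t)+\epsilon_T\qquad(|t|\ge T).
$$

For negative $t$ this follows from $\kappa>0$. For positive $t$ there are two cases. If $\phi'>0$ somewhere on $[T_0,\infty)$, then $\phi(t)\to\infty$ and eventually $t\phi'(t)\ge\phi(t)-\phi(T_0)\ge\phi(t)/2$. Otherwise $\phi(t)\to\inf\phi$ by unimodality, and $t\phi'(t)\to0$ by convexity.

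Since $C_\eta^*\ge\inf\phi$, (15) gives

$$
E\big[(C_\eta(f_n)-C_\eta^*)\mathbf 1\{|f_n|>T\}\big]\le A'E\big[p_nf_n\mathbf 1\{|f_n|>T\}\big]+\epsilon_T .
$$

The expectation on the right tends to zero by (11) and (13). Combine this with (14) and let $T\to\infty$. □

**A.3. Proof of Lemma 6.2.** The construction has three ingredients. Points $a_n$ carry the excess loss in turn. Points $b_n$ balance the derivative of the risk in the direction of the current fit. Auxiliary points cancel the derivative in all sufficiently old directions. The path is traversed slowly so that the remaining errors are of second order, a device familiar from divergence examples for products of projections [10].

We use a finite measure on the input space, since normalizing it only multiplies $Q$ and $J$ by a constant. The letter $K$ denotes constants that do not depend on the indices or on the position along the path.

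*Step 1: properties of the loss.* By Assumption 3.2(i), $t\ell'(t)/\ell(t)\to0$, so $\ell(t)=O(t^{1/2})$. Since $\phi(t)<\ell(t)$ for $t>0$, the convex right tail of $\phi$ is nonincreasing. On that tail, $|\phi'|$ and $t\phi''$ are integrable and $t\phi'\to0$.

The function $\zeta(t)=t\ell'(t)$ is eventually monotone and is $o(\ell(t))$. Its variation up to $t$ is therefore $o(\ell(t))$, because $\ell$ is unbounded. Writing $\ell''=\zeta'/t-\zeta/t^2$ and integrating by parts shows that $\ell''$ is integrable. In summary,

$$
(16)\qquad|\phi'(t)|\le K(1+|t|)^{-1/2},\qquad\int_{\mathbb R}|\phi''|<\infty,\qquad\int_{-t}^t|(u\phi'(u))'|\,du=o(\ell(t)).
$$

Put $B=C_{1/2}$. Zero is a stationary point of $B$, hence a minimizer, so $B''(0)=\phi''(0)>0$. Choose $\eta_0\in(1/2,1)$ so close to $1/2$ that $C=C_{\eta_0}$ has a stationary point $t_*>0$ with $C''(t_*)>0$. By unimodality, $C'>0$ on $(t_*,\infty)$. Also $C(t)\sim(1-\eta_0)\ell(t)$ as $t\to\infty$.

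The derivative $C'$ is bounded. For a large constant $\lambda$, the local inverse of $B'$ at zero therefore defines a $C^1$ function $d$ with

$$
(17)\qquad\lambda B'(d(t))=-C'(t),\qquad|d|\le t_*/4,\qquad|d'|\le K|C''|,\qquad d(t_*)=0 .
$$

Let $V(t)=C'(t)(t-d(t))$. Then $V(t_*)=0$, $V'(t_*)>0$ and $V\ge0$ on $[t_*,\infty)$. For some $c>0$, there is a $C^1$ local inverse $V^{-1}:[-c,0]\to[t_*/2,t_*]$. By (16) and (17),

$$
\bar V(t):=\int_{t_*}^t|V'|=o(\ell(t)).
$$

*Step 2: the principal points.* These are the points $a_n$ and $b_n$, $n\ge1$, all with $\eta=\eta_0$. Their masses are

$$
\mu_{a_n}=\frac1{C(t_n)-C(t_*+1)},\qquad\mu_{b_n}=\frac{\mu_{a_n}\bar V(t_n)}c .
$$

Here $t_n>t_*+1$ grows fast enough for all these masses to have a finite sum. This is possible because $\ell\to\infty$ and $\bar V=o(\ell)$. Below, $x$ ranges over the principal points.

We define values $f_x(\tau)$ for $\tau\ge0$, all starting at $t_*$. An initial phase raises $f_{a_1}$ linearly to $t_1$. Then, for $n=1,2,\dots$, there are three phases:

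1. Raise $f_{a_{n+1}}$ linearly from $t_*$ to $t_*+1$.
2. Let $\mu_{a_n}\{C(f_{a_n})-C(t_*+1)\}$ fall linearly from $1$ to $0$, while the corresponding quantity for $a_{n+1}$ rises linearly from $0$ to $1$.
3. Lower $f_{a_n}$ linearly from $t_*+1$ to $t_*$.

At all times, set $f_{b_n}=V^{-1}(-\mu_{a_n}V(f_{a_n})/\mu_{b_n})$. Each phase is a $C^1$ path that moves at most four coordinates, and $f_x\ge t_*/2$ throughout. After the initial phase,

$$
(18)\qquad\sum_n\mu_{a_n}\{C(f_{a_n})-C(t_*)\}\ge1 .
$$

Write $p_x=C'(f_x)$ and $d_x=d(f_x)$. From now on, primes on these paths denote derivatives in $\tau$. The choice of $f_{b_n}$ gives

$$
(19)\qquad\sum_x\mu_xp_x(f_x-d_x)=0 .
$$

We claim that $e=\sum_x\mu_xp_x(f_x'-d_x')$ is integrable on $[0,\infty)$. It consists of three parts.

- The sum $\sum_n\mu_{a_n}p_{a_n}f_{a_n}'$ vanishes in phases of type 2. The other phases contribute at most $K+K\sum_n\mu_{a_n}$ to its absolute integral.
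- The term $\mu_{a_n}p_{a_n}d_{a_n}'$ has absolute integral at most $K\mu_{a_n}$, by (16) and (17), because $f_{a_n}$ rises once and falls once.
- The term belonging to $b_n$ has absolute integral at most $K\mu_{b_n}\int|f_{b_n}'|\le K\mu_{a_n}\bar V(t_n)$.

These bounds are summable, which proves the claim. The integral does not depend on the durations of the phases, which we now choose to be integers. Put

$$
e_i=\sup_{(i,i+1)}|e|,\qquad v_i=\sup_x\sup_{(i,i+1)}\big(|f_x'|+|p_x'|+|d_x'|\big).
$$

If a given phase is stretched linearly to duration $N$, its contribution to $\sum_iv_i^2$ is $O(1/N)$. Its contribution to $\sum_ie_i$ is an upper Riemann sum, which converges to the integral of $|e|$ over that phase. Taking each duration large enough, we obtain

$$
(20)\qquad v_i\le1,\qquad\sum_i(e_i+v_i^2)<\infty .
$$

In particular, $f_x(\tau)\le t_*+\tau$.

*Step 3: the auxiliary points.* Let $w_j=2^{-j-1}$ for $j\ge0$. For each principal point $x$, add points $(x,j)$ with mass $\lambda\mu_xw_j$ and $\eta=1/2$. Define

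$$
\xi_j(\tau)=\min\{1,(\tau-j+1)_+\},\qquad\chi_j=\xi_j-\xi_{j+1},\qquad\omega=\sum_jw_j\xi_j .
$$

Thus $\chi_j$ is the hat function centered at $j$, and $\sum_{j\ge i}\chi_j=\xi_i$, with $\xi_0=1$. Let $F_\tau$ be the function that equals $f_x(\tau)$ at $x$ and $z_{xj}(\tau)$ at $(x,j)$, where

$$
z_{xj}=\xi_jd_x+\chi_j\,\frac{f_x-\omega d_x}{w_j}.
$$

Each $F_\tau$ is bounded. By (20),

$$
(21)\qquad w_j|z_{xj}'|\le K(1+j),\qquad\sup|F_\tau'|\le K_04^\tau
$$

for a constant $K_0$. Both $u=F_\tau$ and $u=F_\tau'$ satisfy the linear relations

$$
(22)\qquad u(x)=\sum_jw_ju(x,j)\qquad\text{for all }x.
$$

Let $\tau\in[i,i+1]$. Then $z_{xj}=d_x$ for $j<i$, and $z_{xj}=0$ for $j>i+1$. For a bounded $u$ satisfying (22), the terms with $j<i$ cancel by (17), and we are left with

$$
(23)\qquad Q'(F_\tau;u)=\sum_x\mu_xp_x(\tau)\sum_{j\ge i}w_ju(x,j)+\lambda\sum_x\mu_x\sum_{j=i}^{i+1}w_jB'(z_{xj}(\tau))\,u(x,j).
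$$

*Step 4: the main estimate.* We show that

$$
(24)\qquad\int_0^\infty\sup_\sigma\ 4^{\tau-\sigma}\,|Q'(F_\tau;F_\sigma')|\ d\tau<\infty,
$$

where $\sigma$ ranges over the positive nonintegers. Let $\tau\in[i,i+1]$ and $\sigma\in(i',i'+1)$. If $i'\le i-2$, then $z_{xj}'(\sigma)=0$ for all $j\ge i$, and (23) vanishes. So assume that $i'\ge i-1$, in which case $4^{\tau-\sigma}\le16$.

Consider first the second sum in (23). Since $f_x-\omega d_x\ge t_*/4$, we have $|z_{xj}|\ge(2^{j+1}\chi_j-1)t_*/4$. By (16) and (21), this sum is at most

$$
K\sum_{j=i}^{i+1}(1+j)\{1+2^j\chi_j(\tau)\}^{-1/2}
$$

in absolute value, uniformly in $\sigma$. Its contribution to (24) is at most $K\sum_j(1+j)2^{-j/2}<\infty$.

For the first sum in (23), use the identity

$$
\sum_{j\ge i}w_jz_{xj}=\xi_i(f_x-d_x)+r_id_x,\qquad r_i=\sum_{j\ge i}w_j\xi_j+\xi_i(1-\omega).
$$

At arguments $\sigma\ge i-1$ we have $|r_i|+|r_i'|\le K2^{-i}$. The first sum therefore equals

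$$
\frac{\partial}{\partial\sigma}\{\xi_i(\sigma)G(\tau,\sigma)\}+O(2^{-i}),\qquad G(\tau,\sigma)=\sum_x\mu_xp_x(\tau)(f_x-d_x)(\sigma).
$$

By (19), $G(\tau,\tau)=0$. Moreover,

$$
\frac{\partial G}{\partial\sigma}(\tau,\sigma)=e(\sigma)+\sum_x\mu_x\{p_x(\tau)-p_x(\sigma)\}(f_x'-d_x')(\sigma).
$$

Let $\mathcal I$ be the set of nonnegative integers in $[i-1,i'+1]$. At all arguments between $\tau$ and $\sigma$, this derivative is at most $\sum_{l\in\mathcal I}e_l+K(\sum_{l\in\mathcal I}v_l)^2$ in absolute value. Integrating from $\tau$ and applying the Cauchy–Schwarz inequality, we bound the first sum in (23) by

$$
K(i'-i+3)^2\sum_{l\in\mathcal I}(e_l+v_l^2)+K2^{-i}.
$$

Multiply by $4^{i+1-i'}$ and sum over $i'\ge i-1$ and $i\ge0$. The result is at most

$$
K+K\sum_{n\ge-1}4^{-n}(n+3)^3\sum_l(e_l+v_l^2),
$$

which is finite by (20). This proves (24).

*Step 5: the base class.* Introduce the time $s$ by $ds=K_04^\tau d\tau$, with $s=0$ at $\tau=0$, and write $F(s)$ for the reparametrized path. Define

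$$
f_k=F\Big(\sum_{j<k}h_j\Big),\qquad g_k=\frac{f_{k+1}-f_k}{h_k}.
$$

Each $g_k$ is an average of functions $F_\sigma'/(K_04^\sigma)$. So $|g_k|\le1$ by (21), and (24) gives

$$
\int_0^\infty\sup_k|Q'(F(s);g_k)|\,ds<\infty .
$$

The starting point $f_0$ is bounded by $2t_*$, satisfies (22), and vanishes at $(x,j)$ for $j\ge1$. By (23), $Q'(F_\tau;f_0)=0$ for $\tau\ge1$.

At each point $\nu$ of the input space, the path eventually stays at a minimizer of the conditional risk. This is $t_*$ at a principal point and $0$ at an auxiliary point. Hence $A_\nu=\int_0^\infty|Q'(F(s);\mathbf 1_\nu)|\,ds$ is finite. Choose $c_\nu\in(0,1]$ with $\sum_\nu c_\nu A_\nu<\infty$, and let

$$
S=\{\pm f_0/(2t_*)\}\cup\{\pm g_k:k\ge0\}\cup\{\pm c_\nu\mathbf 1_\nu\}_\nu .
$$

The span is rich, it contains $f_0$, and $\int_0^\infty J(F(s))\,ds<\infty$.

Taking $\sigma=\tau$ in (24) shows that $Q$ is bounded along the path. The second inequality in (6) then gives

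$$
\sum_kh_kJ(f_k)\le\int_0^\infty J(F(s))\,ds+K\sum_kh_k^2<\infty .
$$

Finally, (18) shows that $\liminf_kQ(f_k)>Q^*=\inf_{\operatorname{span}(S)}Q$. All the hypotheses of Lemma 6.1 hold. □

## REFERENCES

[1] AUER, P., HERBSTER, M. and WARMUTH, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* **8**.

[2] BARTLETT, P. L., JORDAN, M. I. and MCAULIFFE, J. D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* **101** 138–156.

[3] BARTLETT, P. L. and TRASKIN, M. (2007). AdaBoost is consistent. *J. Mach. Learn. Res.* **8** 2347–2368.

[4] BIAU, G. and CADRE, B. (2021). Optimization by gradient boosting. In *Advances in Contemporary Statistics and Econometrics*. Springer.

[5] BICKEL, P. J., RITOV, Y. and ZAKAI, A. (2006). Some theory for generalized boosting algorithms. *J. Mach. Learn. Res.* **7** 705–732.

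[6] CERAMI, G. (1978). Un criterio di esistenza per i punti critici su varietà illimitate. *Istit. Lombardo Accad. Sci. Lett. Rend. A* **112** 332–336.

[7] FOSTER, D. J., SEKHARI, A. and SRIDHARAN, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. *Advances in Neural Information Processing Systems* **31**.

[8] HARDY, G. H. (1910). *Orders of Infinity*. Cambridge Univ. Press.

[9] JONES, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* **15** 880–882.

[10] KOPECKÁ, E. and MÜLLER, V. (2014). A product of three projections. *Studia Math.* **223** 175–186.

[11] LI, A. H. and BRADIC, J. (2018). Boosting in the presence of outliers: Adaptive classification with nonconvex loss functions. *J. Amer. Statist. Assoc.* **113** 660–674.

[12] LONG, P. M. and SERVEDIO, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* **78** 287–304.

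[13] MASNADI-SHIRAZI, H. and VASCONCELOS, N. (2008). On the design of loss functions for classification: Theory, robustness to outliers, and SavageBoost. *Advances in Neural Information Processing Systems* **21**.

[14] MASON, L., BAXTER, J., BARTLETT, P. L. and FREAN, M. (2000). Functional gradient techniques for combining hypotheses. In *Advances in Large Margin Classifiers* 221–246. MIT Press.

[15] MEI, S., BAI, Y. and MONTANARI, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46** 2747–2774.

[16] MEIR, R. and ZHANG, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4** 839–860.

[17] MINTY, G. J. (1963). On a "monotonicity" method for the solution of nonlinear equations in Banach spaces. *Proc. Natl. Acad. Sci. USA* **50** 1038–1041.

[18] REID, M. D. and WILLIAMSON, R. C. (2010). Composite binary losses. *J. Mach. Learn. Res.* **11** 2387–2422.

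[19] TELGARSKY, M. (2013). Boosting with the logistic loss is consistent. In *Proc. 26th Conference on Learning Theory*. arXiv:1305.2648.

[20] ZHANG, T. and YU, B. (2005). Boosting with early stopping: Convergence and consistency. *Ann. Statist.* **33** 1538–1579.
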